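# Near-Feasible Stability for Multilateral Contracts with Substitutable, Size Monotone Choice

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Stable outcomes need not exist when a contract can bind more than two parties. We show that if each contract has at most $k$ parties and all choice functions are substitutable and size monotone, then there is a set of contracts that no further contract blocks and in which each agent's share splits into $k$ acceptable sets. One side of the market can be kept exactly feasible at the price of a larger factor. The proof carries the counting argument for basic solutions of linear programs over to choice functions with no linear description.

## 1. INTRODUCTION

The stable marriage theorem of Gale and Shapley [12] holds for preferences far more general than rankings of partners. An agent may be described by a *choice function*, which selects a subset from any set of offers. The function is *substitutable* if a rejected offer stays rejected when more offers arrive. It is *size monotone* if more offers never lead to fewer acceptances. Courtship produces a stable outcome in every two-sided market with such choice functions; see Kelso and Crawford [14], Fleiner [10], and Hatfield and Milgrom [13].

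Two sides are essential. Stable outcomes can fail to exist for roommates [12], for three-sided markets [3], and for hospitals that hire couples [19]. Bando and Hirai [4] restore existence by restricting which groups of agents may contract. For two-party contracts in a market without sides, Fleiner [11] obtains half-integral solutions.

Abeledo and Rothblum [1] interpreted courtship as the dual simplex method, and they raised the problem of deriving existence from linear programming instead. One attraction of a polyhedral argument is that it may survive where courtship fails. This has happened for agents who have a ranking and a quota. Aharoni and Fleiner [2] obtained fractional stable matchings in hypergraphs from the lemma of Scarf [21]. By rounding basic solutions, Nguyen and Vohra [18] showed that a market with couples has a stable matching once each hospital's quota is changed by at most 2. Csáji [7] showed that changes of at most $k-1$ suffice when contracts have at most $k$ parties. These proofs start from linear capacity constraints and rankings, and a general choice function supplies neither.

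A parallel question comes from graph theory. Sands, Sauer, and Woodrow [20] proved a theorem on two partial orders that contains the marriage theorem. They asked whether $k$ orders always have a dominating set that is a union of boundedly many common antichains. Bousquet, Lochet, and Thomassé [6] proved this when the common antichains have bounded size.

Our main result is an existence theorem of this kind for arbitrary substitutable, size monotone choice functions. If each contract has at most $k$ parties, there is a set $S$ of contracts with two properties:

- Every contract outside $S$ is refused by one of its parties, who applies its original choice function to that contract together with its share of $S$.
- Every agent's share of $S$ is a union of $k$ sets, each of which the agent would accept in full.

If the contracts also involve one further side whose choices must be respected exactly, the same holds with $2k$ in place of $k$. Size monotonicity can be replaced by consistency together with a bound on how many offers one new offer can displace. The factor then grows linearly with that bound.

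The theorem applies to $k$ ordered matroids, and to $k$ partial orders in which the antichains below any one element have bounded size. For agents with a ranking and a quota, the excess is additive. Quotas need only be raised, by at most $k-1$ in hypergraphs and by at most 3 in markets with couples. These ranges are narrower than those of [7] and [18]. Those papers also control the sum of the quotas, which we do not.

The proof follows the pattern of Beck and Fiala [5]: undecided variables need as many binding conditions as there are variables, and there are too few. Here the nonsingular matrix comes from a topological lemma, and size monotonicity does the counting. Section 2 gives the model, Section 3 develops three tools, and Section 4 proves the theorem.

## 2. THE MODEL AND THE CHOICE FUNCTIONS

A *choice function* on a finite set assigns to each subset $A$ a set $C(A)\subseteq A$. We write $R(A)\equiv A\setminus C(A)$ and $A+x\equiv A\cup\{x\}$. A set $A$ is *acceptable* if $C(A)=A$. The function $C$ is

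- *substitutable* if $A\subseteq B$ implies $R(A)\subseteq R(B)$;
- *consistent* if $C(B)\subseteq A\subseteq B$ implies $C(A)=C(B)$;
- *size monotone* if $A\subseteq B$ implies $|C(A)|\le |C(B)|$.

The *displacement* of $C$ is the largest value of $|C(A)\setminus C(A+x)|$. The identity function has displacement 0.

A substitutable, size monotone function is consistent. Indeed, if $C(B)\subseteq A\subseteq B$, then substitutability gives $C(B)\subseteq C(A)$, and size monotonicity gives equality. Such a function also has displacement at most 1, because $C(A+x)$ is a subset of $C(A)+x$ with at least $|C(A)|$ elements.

The *refusal operator* of $C$ is
$$D(A)\equiv\{x: x\notin C(A+x)\}.$$
Parts (a) and (b) of the next lemma are standard; see [10, 15].

**LEMMA 1.** *Let $C$ be substitutable and consistent.*

(a) *If $A\subseteq B$, then $D(A)\subseteq D(B)$. Also, $A\cap D(A)=R(A)\subseteq D(C(A))$.*

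(b) *If $B\subseteq A\cup D(A)$, then $D(B)\subseteq D(A)$. In particular, $D(A)=D(C(A))$.*

(c) *If $C$ has displacement at most $\Delta$ and $A\subseteq B$, then $|C(A)\setminus C(B)|\le\Delta\,|B\setminus A|$.*

PROOF. The first assertion of (a) follows from substitutability, and the equality follows from the definition. For $x\in R(A)$, consistency gives $C(C(A)+x)=C(A)$, so $x\in D(C(A))$.

For (b), let $x\in D(B)$ and $Z\equiv A\cup D(A)\cup\{x\}$. By substitutability, $x$ and all members of $D(A)$ are rejected from $Z$. Hence $C(Z)\subseteq A+x\subseteq Z$. So $C(A+x)=C(Z)$, and this set does not contain $x$. The last assertion of (b) follows because $A\subseteq C(A)\cup D(C(A))$.

For (c), add the elements of $B\setminus A$ one at a time. ∎

A *market* consists of finite sets $V$ of *agents*, $I$ of *roles*, and $E$ of *contracts*. Each contract is a nonempty set of at most $k$ roles, and the contracts partition $I$. Each role belongs to one agent. Agent $v$ has a choice function $C_v$ on the set $I_v$ of its roles, with rejection function $R_v$. We allow a contract to have several roles with the same agent, as when both members of a couple apply to one hospital.

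There is also a choice function $C_0$ on $E$, with refusal operator $D_0$. It represents the side of the market whose choices are to be respected exactly. If there is no such side, $C_0$ is the identity.

For $S\subseteq E$, let $\overline S$ be the set of all roles of the contracts in $S$, and let $S_v\equiv\overline S\cap I_v$. For a positive integer $q$, we call $S$ *$q$-stable* if the following hold:

**(S1)** $C_0(S)=S$.

**(S2)** $R_v^q(S_v)=\emptyset$ for every $v\in V$, where $R_v^q$ is the $q$-fold iterate of $R_v$.

**(S3)** Every $e\notin S$ with $e\in C_0(S+e)$ has a role $x$, say $x\in I_v$, such that $x\notin C_v(S_v+x)$.

Condition (S2) says that $q$ copies of $v$, choosing in turn, take all of $S_v$. By consistency, each copy receives an acceptable set. Condition (S3) is the usual absence of blocking contracts, judged by the *original* choice functions. It does not ask that all $q$ copies refuse the contract. By substitutability, (S3) also rules out blocking by a set of new contracts. If the roles of each contract belong to distinct agents, then 1-stability is ordinary stability.

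We call $v$ a *quota agent* if it has a strict ranking of $I_v$ and an integer $b_v\ge1$ such that $C_v(A)$ consists of the $\min\{b_v,|A|\}$ best members of $A$. Such a function is substitutable and size monotone.

From now on, $C_0$ and all the $C_v$ are substitutable and consistent. The integer $\Delta_0\ge0$ bounds the displacement of $C_0$, and the integer $\Delta\ge1$ bounds that of every $C_v$. We put
$$q\equiv\Delta\,(k-1+k\Delta_0)+1,\qquad n\equiv|E|,\qquad m\equiv|I|+1.\tag{1}$$

## 3. REFUSALS AND BASES

We first describe what an agent will refuse when the roles in a set $W$ are certain and those in $X\setminus W$ are undecided. For each agent we define an operator $D_v$, and a set $G_v(W,X)$ for all $W\subseteq X\subseteq I_v$.

If $v$ is not a quota agent, let $D_v$ be the refusal operator of $C_v$, and put
$$X^0\equiv X,\qquad X^j\equiv W\cup R_v(X^{j-1}),\qquad G_v(W,X)\equiv X^{q-1}.\tag{2}$$
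Thus the agent chooses repeatedly. Certain roles are available in every round, while an undecided role is removed once it has been chosen.

If $v$ is a quota agent, let $D_v(A)$ be the set of roles ranked below some member of $A$. This is the refusal operator of the function that chooses only the best role. Let $A^{[j]}$ be the set of members of $A$ that have at least $j-1$ members of $A$ above them, and put
$$G_v(W,X)\equiv W^{[b_v]}\cup X^{[b_v+q-1]}.\tag{3}$$

For subsets of $I$, define $D$ and $G$ agent by agent and take the union. From here on, $D$ denotes this operator. It is the refusal operator of a substitutable, consistent choice function on $I$, so Lemma 1(a) and (b) apply to it. For $W\subseteq X\subseteq I$, let
$$K(W,X)\equiv D(G(W,X)).$$

**LEMMA 2.** *Let $W\subseteq X\subseteq I$.*

(a) *The sets $G(W,X)$ and $K(W,X)$ are nondecreasing in both arguments.*

(b) *A role $x\in I_v$ lies in $K(X,X)$ if and only if $x\notin C_v((X\cap I_v)+x)$.*

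(c) *If $X\cap K(\emptyset,X)=\emptyset$, then $R_v^q(X\cap I_v)=\emptyset$ for every agent, and $|X\cap I_v|\le b_v+q-1$ for every quota agent.*

(d) *If $Y\subseteq K(W,X)$ and $Y\cap D(G(W,W)\cup Y)=\emptyset$, then*
$$q\,|Y|\le\Delta\,\bigl|X\setminus(W\cup K(W,X))\bigr|.\tag{4}$$

PROOF. It suffices to treat one agent $v$, since (4) can be summed over the agents. We omit the subscript and write $K$ for $K(W,X)$.

First assume that $v$ is not a quota agent. Part (a) follows from the monotonicity of $R$ and $D$. Part (b) holds because $G(X,X)=X$. Part (c) holds because $G(\emptyset,X)=R^{q-1}(X)$, so that $R^q(X)\subseteq X\cap K(\emptyset,X)$.

For (d), note that $W\subseteq X^j\subseteq X^{j-1}$. The sets
$$L_j\equiv X^{j-1}\setminus X^j=C(X^{j-1})\setminus W,\qquad j=1,\dots,q,$$
are therefore disjoint. By Lemma 1,
$$K\subseteq D(X^{j-1})=D(C(X^{j-1}))\subseteq D(W\cup L_j).$$
The first inclusion shows that $L_j\subseteq X\setminus(W\cup K)$. The last shows that no member of $Y$ is chosen from $W\cup Y\cup L_j$. On the other hand, the hypothesis on $Y$ says that $Y\subseteq C(W\cup Y)$. Lemma 1(c) gives $|Y|\le\Delta|L_j|$, and summing over $j$ gives (4).

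Next assume that $v$ has quota $b$. By (3), a role lies in $K$ exactly when it has at least $b$ members of $W$ above it, or at least $b+q-1$ members of $X$ above it. Parts (a) and (b) are immediate. Part (c) follows because $b+q-1\le qb$.

In (d), the hypothesis forces $|Y|\le1$. Suppose that $Y=\{y\}$. The hypothesis also says that fewer than $b$ members of $W$ are above $y$. As $y\in K$, the $b+q-1$ best members of $X$ are all above $y$. None of these lies in $K$, and at most $b-1$ of them lie in $W$. Hence the right-hand side of (4) is at least $q$. ∎

To apply (4), we must ensure that the roles whose refusal is in doubt satisfy the second hypothesis of (d). We achieve this by withdrawing refusals gradually. Given sets $I\supseteq G_1\supseteq\dots\supseteq G_m$, define their *delayed refusals* by
$$Q_0\equiv I,\qquad Q_s\equiv D(G_s\cup Q_{s-1}),\qquad s=1,\dots,m.\tag{5}$$

**LEMMA 3.** (a) $D(G_m)\subseteq Q_m\subseteq D(G_1)$.

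(b) *Let $G'_1\supseteq\dots\supseteq G'_m$ have delayed refusals $Q'_s$. If $G'_s\subseteq G_{s-1}$ for $s=2,\dots,m$, then $Q'_m\subseteq Q_{m-1}$.*

PROOF. The first inclusion of (a) is clear. Induction on $s$ shows that $Q_s\subseteq Q_{s-1}$. Since $m>|I|$, there is an $s\le m$ with $Q_s=Q_{s-1}$. Put $B\equiv G_1\cup Q_s$. Then $Q_s\subseteq D(B)$, so everything chosen from $B$ lies in $G_1$. By Lemma 1(b), $D(B)\subseteq D(G_1)$. Hence $Q_m\subseteq Q_s\subseteq D(G_1)$.

For (b), we have $Q'_1\subseteq I=Q_0$. If $Q'_{s-1}\subseteq Q_{s-2}$, then (5) gives $Q'_s\subseteq Q_{s-1}$. ∎

The last tool takes the place of a basis of a linear program. It is a form of the vector labeling used in simplicial fixed point methods; see [22]. We derive it from the Poincaré–Miranda theorem [16]. That theorem says that a continuous map $F:[-L,L]^n\to\mathbb R^n$ has a zero if, for every $i$, we have $F_i\le0$ on the face $u_i=-L$ and $F_i\ge0$ on the face $u_i=L$.

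**LEMMA 4.** *Let $L$ be a positive integer, and let $f:\{-L,\dots,L\}^E\to\{-1,1\}^E$ satisfy $f_e(u)=-1$ when $u_e=-L$ and $f_e(u)=1$ when $u_e=L$. Then there are grid points $u^0,\dots,u^n$ such that the differences $u^p-u^{p-1}$ are the $n$ unit vectors in some order, and the matrix with columns $f(u^p)-f(u^{p-1})$, $p=1,\dots,n$, is nonsingular.*

PROOF. The sequences of grid points with such differences are the vertex sets of the standard triangulation of the cube. Extend $f$ affinely on each simplex to a continuous map $F$. For every $z\in(-1,1)^E$, the Poincaré–Miranda theorem applies to $F-z$. So the image of $F$ contains an open set. There are finitely many simplices, and hence one of them has an $n$-dimensional image. Its vertices have the required property. ∎

## 4. THE MAIN RESULT

We give each contract an integer level, and the contracts with positive levels will be offered to $C_0$. We shall find levels that are in equilibrium and are all far from zero. Put
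$$r_j\equiv(2j+1)(m+1)\quad\text{for } j=0,\dots,n,\qquad L\equiv r_n+2.$$
For $w\in\{-L,\dots,L\}^E$ and an integer $\lambda$, let
$$A_\lambda(w)\equiv\{e\in E:w_e\ge\lambda\},\qquad T_\lambda(w)\equiv A_\lambda(w)\setminus D_0(A_{-\lambda}(w)).\tag{6}$$
The set $T_\lambda(w)$ is nonincreasing in $\lambda$. Suppose that $w$ and $w'$ differ by at most 1 in every coordinate. Then $A_\lambda(w')\subseteq A_{\lambda-1}(w)$ and $A_{-\lambda}(w')\supseteq A_{1-\lambda}(w)$, so
$$T_\lambda(w')\subseteq T_{\lambda-1}(w).\tag{7}$$

For each $c=0,1,\dots,r_n$, consider the nonincreasing sequence
$$G_{c,s}(w)\equiv G\bigl(\overline T_{s+c}(w),\overline T_{s-c}(w)\bigr),\qquad s=1,\dots,m.\tag{8}$$
Informally, $c$ is the radius within which a level counts as undecided. Let $Q_{c,s}(w)$ be the delayed refusals of this sequence, and put
$$P_c(w)\equiv Q_{c,m}(w),\qquad P(w)\equiv\bigcap_{c=0}^{r_n}P_c(w).$$
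Finally, define
$$f_e(w)\equiv\begin{cases}1&\text{if } w_e=L,\\ 1&\text{if } |w_e|<L \text{ and } e\cap P(w)\ne\emptyset,\\ -1&\text{otherwise.}\end{cases}$$

Apply Lemma 4 to $f$, and write
$$\Sigma\equiv\{u^0,\dots,u^n\},\qquad u\equiv u^0,\qquad P^*\equiv\bigcup_{w\in\Sigma}P(w).$$
Every $w\in\Sigma$ has $w_e\in\{u_e,u_e+1\}$ for all $e$, so (7) holds for any two points of $\Sigma$. A nonsingular matrix has no zero row, so each $f_e$ takes both values on $\Sigma$. Consequently,
$$u_e\le L-2\ \Longrightarrow\ e\cap P^*\ne\emptyset,\tag{9}$$
$$u_e>-L\ \Longrightarrow\ e\cap P(w)=\emptyset\ \text{ for some } w\in\Sigma.\tag{10}$$

**LEMMA 5.** *Let $w\in\Sigma$ and $0\le c\le r_n$.*

(a) $K\bigl(\overline T_{m+c}(w),\overline T_{m-c}(w)\bigr)\subseteq P_c(w)\subseteq K\bigl(\overline T_{1+c}(w),\overline T_{1-c}(w)\bigr)$.

(b) *If $W\subseteq\overline T_{m+c}(w)$, then $D(G(W,W)\cup P^*)\subseteq P_c(w)$.*

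(c) *If $w'\in\Sigma$ differs from $w$ only in coordinate $e$, and $c>|u_e|+m+1$, then $P_c(w')=P_c(w)$.*

PROOF. Part (a) is Lemma 3(a).

For (b), let $w'\in\Sigma$. By (7) and Lemma 2(a), we have $G_{c,s}(w')\subseteq G_{c,s-1}(w)$ for $s\ge2$. Lemma 3(b) gives $P(w')\subseteq P_c(w')\subseteq Q_{c,m-1}(w)$. Hence $P^*\subseteq Q_{c,m-1}(w)$. Also, $G(W,W)\subseteq G_{c,m}(w)$. The assertion now follows from (5).

For (c), the sets $A_\lambda(w)$ and $A_\lambda(w')$ agree unless $\lambda=u_e+1$. So $T_\lambda(w)=T_\lambda(w')$ whenever $|\lambda|>|u_e|+1$. Every index $\lambda=s\pm c$ that occurs in (8) satisfies $|\lambda|\ge c-m>|u_e|+1$. ∎

The next lemma is the counting argument.

**LEMMA 6.** *No contract $e$ has $|u_e|\le m+1$.*

PROOF. Let $U_j\equiv\{e\in E:|u_e|\le r_j\}$. We shall prove that
$$q\,|U_j|\le(q-1)\,|U_{j+1}|\qquad\text{for } j=0,\dots,n-1.\tag{11}$$
This suffices. If $U_0\ne\emptyset$, then (11) gives $1\le|U_0|<|U_1|<\dots<|U_n|$, which is impossible because $|E|=n$.

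Fix $j<n$. Put $\rho\equiv r_{j+1}=r_j+2m+2$ and
$$W\equiv\overline T_\rho(u),\qquad X\equiv\overline T_{-\rho}(u).$$
By Lemma 5(a) with $c=\rho$, together with (7), we have $P_\rho(w)\subseteq K(W,X)$ for every $w\in\Sigma$. Hence
$$P^*\subseteq K(W,X).\tag{12}$$

We first find a large set $Y$ to which Lemma 2(d) applies. Consider the columns of the matrix of Lemma 4 that arise from raising a coordinate in $U_j$. They are linearly independent, so their nonzero entries occupy at least $|U_j|$ rows.

Let the contract $g$ index one of these rows. Then $f_g(w)\ne f_g(w')$ for two points $w,w'\in\Sigma$ that differ only in a coordinate $e\in U_j$. Both values of that coordinate lie strictly between $-L$ and $L$. So $g$ meets exactly one of $P(w)$ and $P(w')$, say the latter. Choose a role
$$y_g\in g\cap\bigl(P(w')\setminus P(w)\bigr).$$
Then $y_g\in P_c(w')\setminus P_c(w)$ for some $c$, and Lemma 5(c) shows that $c\le r_j+m+1$. Thus $m+c+1\le\rho$, and (7) gives $W\subseteq\overline T_{m+c}(w)$. By Lemma 5(b),
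$$y_g\notin D(G(W,W)\cup P^*).$$

Let $Y$ be the set of the roles $y_g$. Distinct contracts are disjoint, so $|Y|\ge|U_j|$. Since $Y\subseteq P^*$, the last display and (12) verify the hypotheses of Lemma 2(d). Therefore
$$q\,|U_j|\le\Delta\,\bigl|X\setminus(W\cup K(W,X))\bigr|.\tag{13}$$

We next bound the right-hand side of (13). The set $X\setminus W$ consists of the roles of the contracts in $T_{-\rho}(u)\setminus T_\rho(u)$. Let
$$B\equiv A_{-\rho}(u)\setminus A_\rho(u)\subseteq U_{j+1}.$$
By (9) and (12), each contract in $B$ has a role in $K(W,X)$. So each contributes at most $k-1$ roles to (13).

Now consider a contract of $T_{-\rho}(u)\setminus T_\rho(u)$ that is not in $B$. By (6), it lies in $A_\rho(u)$ and in $D_0(A_{-\rho}(u))$, but not in $D_0(A_\rho(u))$. Hence it lies in $C_0(A_\rho(u))\setminus C_0(A_{-\rho}(u))$. By Lemma 1(c), there are at most $\Delta_0|B|$ such contracts, and each contributes at most $k$ roles.

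The right-hand side of (13) is therefore at most $\Delta(k-1+k\Delta_0)|B|$. By (1), this is at most $(q-1)|U_{j+1}|$, which proves (11). ∎

**THEOREM 7.** *Consider a market in which every contract has at most $k$ roles and all choice functions are substitutable and consistent. Suppose that $C_0$ has displacement at most $\Delta_0$ and that every $C_v$ has displacement at most $\Delta$, where $\Delta_0\ge0$ and $\Delta\ge1$ are integers. Let $q=\Delta(k-1+k\Delta_0)+1$. Then there is a $q$-stable set $S$ with the following additional properties:*

(a) *Every quota agent $v$ has $|S_v|\le b_v+q-1$.*

(b) *The role $x$ in* (S3) *can be chosen so that, if it belongs to a quota agent $v$, it is ranked below every member of $S_v$.*

*In particular, if all choice functions are substitutable and size monotone, these conclusions hold with $q=2k$. They hold with $q=k$ if, in addition, $C_0$ is the identity.*

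PROOF. Let $A\equiv\{e:u_e>0\}$ and $S\equiv C_0(A)$. By Lemma 6, we have $A_\lambda(w)=A$ whenever $w\in\Sigma$ and $|\lambda|\le m$. So (6) gives
$$T_\lambda(w)=A\setminus D_0(A)=S\qquad\text{for } w\in\Sigma,\ |\lambda|\le m.\tag{14}$$
Condition (S1) follows from the consistency of $C_0$.

For every $w\in\Sigma$ and every $c$, (14) gives $T_{m-c}(w)\supseteq T_m(w)=S$. Lemmas 5(a) and 2(a) then show that $K(\emptyset,\overline S)\subseteq P(w)$. By (10), each contract of $S$ is disjoint from $P(w)$ for some $w\in\Sigma$. Hence $\overline S\cap K(\emptyset,\overline S)=\emptyset$, and Lemma 2(c) yields (S2) and (a).

Next let $e\notin S$ satisfy $e\in C_0(S+e)$. Lemma 1(a) gives $A\setminus S\subseteq D_0(S)$, so $e\notin A$. By (9), $e$ has a role $x\in P^*$. Lemma 5(a) with $c=0$, together with (14), shows that $P^*\subseteq K(\overline S,\overline S)$. Lemma 2(b) now yields (S3).

Finally, suppose that this role $x$ belongs to a quota agent $v$, and let $z\in S_v$. By (10), $z\notin P_c(w)$ for some $c$ and some $w\in\Sigma$. Lemma 5(b) gives $z\notin D(P^*)$, so $z$ is not ranked below $x$. As $z\ne x$, it is ranked above $x$. This proves (b).

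The last assertions are the cases $\Delta=\Delta_0=1$ and $\Delta=1$, $\Delta_0=0$. ∎

We now specialize the theorem.

**COROLLARY 8.** *Let every edge of a finite hypergraph have between 1 and $k$ vertices. Let each vertex $v$ have a quota $b_v\ge1$ and a strict ranking of its edges. Then there are quotas $b'_v$ with $b_v\le b'_v\le b_v+k-1$ for which a stable matching exists. That is, there is a set $S$ of edges such that each $v$ lies in at most $b'_v$ of them, and every other edge $e$ has a vertex $v$ that lies in $b'_v$ edges of $S$, all of which it prefers to $e$.*

PROOF. Take the incidences as roles and the identity as $C_0$. Apply Theorem 7 with $q=k$, and put $b'_v\equiv\max\{b_v,|S_v|\}$. ∎

In a *market with couples*, each applicant is a single doctor or a couple. It strictly ranks its acceptable options, and it prefers each of them to being unassigned. An option sends one or both of its doctors to specified hospitals. An *assignment* $\mu$ gives each applicant at most one option, and $\mu(h)$ denotes the set of doctors sent to hospital $h$.

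**COROLLARY 9.** (a) *Suppose that each hospital $h$ has a substitutable, size monotone choice function $C_h$ on the doctors. Then there is an assignment $\mu$ in which each $\mu(h)$ is a union of four acceptable sets, and every option that an applicant prefers to its assignment sends some doctor $d$ to a hospital $h$ with $d\notin C_h(\mu(h)+d)$.*

(b) *Suppose that each hospital has a quota $b_h\ge1$ and a strict ranking of the doctors who may be sent to it. Then there are quotas $b'_h$ with $b_h\le b'_h\le b_h+3$ and an assignment that respects them and is stable. More precisely, every option that an applicant prefers to its assignment sends some doctor $d$ to a hospital $h$ that holds $b'_h$ doctors, all of whom it prefers to $d$.*

PROOF. The contracts are the options, with one role for each doctor placed. Let $C_0$ choose the best available option of every applicant. Then $k=2$ and $\Delta_0\le1$.

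For (a), let a hospital choose from a set of roles as follows. It applies $C_h$ to the doctors who occur in the set. For each chosen doctor, it keeps the available role whose option the applicant likes best. This function is substitutable and size monotone, so Theorem 7 applies with $q=4$. The roles held by a hospital have distinct doctors, so (S2) gives the four sets. Let $x$ be the role supplied by (S3) for a preferred option, and let $d$ be its doctor. Then $x$ is the best role of $d$ in $S_h+x$. So $x$ is refused only because $d\notin C_h(\mu(h)+d)$.

For (b), make each hospital a quota agent. It ranks roles by their doctors, and it ranks the roles of a single doctor by the applicant's preference. Apply Theorem 7 with $q=4$, and put $b'_h\equiv\max\{b_h,|S_h|\}$. A preferred option has a role $x$ at a hospital $h$ such that $|S_h|=b'_h$ and all of $S_h$ is ranked above $x$. No member of $S_h$ has the same doctor as $x$, since it would then be ranked below $x$. ∎

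The next statement is a $k$-matroid counterpart of Fleiner's kernel theorem for two matroids [10]. Linhares, Olver, Swamy, and Zenklusen [17] use the same relaxation of independence for optimization over several matroids.

**COROLLARY 10.** *Let $M_1,\dots,M_k$, $k\ge2$, be matroids on a finite set $E$, each with a strict ranking of $E$. There is a set $S$ that is a union of $k$ independent sets in each $M_i$, such that every $e\notin S$ is spanned, in some $M_i$, by the members of $S$ that $M_i$ ranks above $e$. There is also a set with this spanning property that is independent in $M_1$ and is a union of $2k-2$ independent sets in each other matroid.*

PROOF. Let agent $i$ choose from $A$ the elements that are not spanned in $M_i$ by better members of $A$. This function is substitutable. It selects a basis of $A$, so it is size monotone. For the first assertion, give each element one role for each matroid, and let $C_0$ be the identity. For the second, use the choice function of $M_1$ as $C_0$, and give each element $k-1$ roles. ∎

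**COROLLARY 11.** *Consider $k$ partial orders on a finite set. Suppose that, in each order, every antichain lying below a single element has at most $\Delta$ members, where $\Delta\ge1$. Put $q=(k-1)\Delta+1$. Then there is a set $S$ with no chain of more than $q$ elements in any of the orders, such that every element outside $S$ lies below a member of $S$ in some order. This set is a union of $q^k$ common antichains.*

PROOF. Let agent $i$ choose the maximal elements in the $i$th order. This function is substitutable and consistent. The elements displaced by $x$ form an antichain below $x$, so its displacement is at most $\Delta$. Apply Theorem 7 with the identity as $C_0$. For each order, (S2) partitions $S$ into $q$ antichains. Take the common refinement of these $k$ partitions. ∎

Two examples indicate the limits of Theorem 7. First consider three roommates with cyclic preferences. Any set satisfying (S3) contains two of the three pairs, so $q=k$ is best possible for $k=2$. Take $t$ disjoint copies of this market, and merge the copies of each roommate into one agent who chooses separately in each copy. The choice functions remain substitutable and size monotone, and (S3) forces $|R_v(S_v)|\ge t/3$ for some agent. So the additive bound for quota agents does not extend to general agents.

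Second, no value of $q$ works for all $k$. By [9], there is a tournament with no dominating set of fewer than $2^q$ vertices. Take its vertices as contracts, and its transitive subtournaments as agents with quota 1 who rank along the arcs. A set satisfying (S3) is dominating. It therefore has at least $2^q$ vertices and contains a transitive subtournament on $q+1$ vertices, contrary to (S2). We do not know whether the linear dependence on $k$ is necessary when the roles of each contract belong to distinct agents.

Lemma 4 is topological, so our proof is not the purely linear programming argument sought in [1], and it gives no polynomial algorithm. Such an algorithm is unlikely to exist for the whole of Theorem 7, since Csáji [8] has shown that finding a near-feasible stable matching with couples is PPAD-hard.
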